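# On the Gap between Linear and Bayes Classifiers under Spurious Correlation: A Sharp Two-Thirds Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Spurious correlations are often studied in a Gaussian mixture model with one invariant feature and several spurious features that are independent given the label. Wang and Wang (2024) characterize the most accurate linear classifier in this model. However, the unrestricted Bayes classifier is generally nonlinear, which leaves open how far their optimal accuracy can be improved. We answer this question for the training distribution, assuming that each correlation ratio is the same in both classes. If the Bayes error is $\varepsilon$, the best linear classifier has error
$$O\big(\varepsilon^{2/3}(\log(1/\varepsilon))^{-1/3}\big),$$
uniformly in the number of features, their separabilities and their correlation ratios. An example with three spurious features attains this rate, including the logarithm. With one spurious feature, the sharp exponent is $(63\sqrt{21}-243)/50\approx0.914$. With spurious features of bounded separability, the exponent $3/4$ holds up to lower-order terms, and no larger exponent holds for every separability bound. We also show that these guarantees do not survive a correlation shift at test time.

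## 1 INTRODUCTION

A feature is spurious when it agrees with the label in most of the training data but cannot be trusted afterwards. A standard example is the background in a photograph of a bird. Two factors govern how much a classifier uses such a feature. The **correlation ratio** is the probability that the feature's attribute agrees with the label. The **separability** measures how easily that attribute can be read through the noise.

Wang and Wang (2024) quantify both factors in a Gaussian mixture model. They maximize the training accuracy over linear classifiers, call the maximizer Bayesian optimal, and use its accuracy formula to predict the behavior of deep networks. Yet each class in the model is itself a mixture, so the likelihood ratio is not linear. The Bayes classifier caps the evidence supplied by each spurious feature, since even a perfectly visible background can be the wrong one. A linear classifier cannot impose this cap.

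We determine how much accuracy this restriction can cost. For arbitrary Gaussian mixtures there is no useful bound: in an XOR arrangement, the linear error stays bounded away from zero while the Bayes error vanishes. In the spurious correlation model, we find a sharp power law. For errors on the training distribution, with correlation ratios that do not depend on the class, our contributions are as follows.

- **A universal lower bound.** If the optimal linear error is $\varepsilon_{\rm lin}$, every classifier has error at least $c\,\varepsilon_{\rm lin}^{3/2}\sqrt{\log(1/\varepsilon_{\rm lin})}$, for an absolute constant $c>0$.
- **A matching example.** Three spurious features suffice to attain this bound up to a constant factor.
- **Two further sharp exponents.** We treat a single spurious feature, which is the main case of Wang and Wang (2024), and arbitrarily many spurious features of bounded separability.

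We also give examples showing that the law fails for test accuracy and for class-dependent ratios.

Section 2 reviews related work. Section 3 gives the model and the results, and Section 4 discusses their limitations. All proofs are in the appendix.

## 2 RELATED WORK

**Linear Theories of Spurious Correlation.** Sagawa et al. (2020) and Nagarajan et al. (2020) explain why trained linear classifiers use spurious features. The closest work is Wang and Wang (2024), whose Lemmas 1–3 give the accuracy and stationarity equations of the optimal linear classifier. Wang et al. (2026) build on those equations to study adversarial perturbations, again for linear classifiers. To our knowledge, no sharp comparison between this linear optimum and the unrestricted optimum was known.

**Linear Detection and Decision Fusion.** The same distribution describes unreliable binary decisions sent through Gaussian noise. Niu et al. (2006) study a fading version and identify simple limits of the likelihood ratio rule at low and high signal-to-noise ratio. Merhav (2022) optimizes the error exponents of linear correlators in non-Gaussian noise. Without noise, the Bayes classifier is a weighted majority and hence linear. Its error is estimated by Gao et al. (2016) and Kontorovich and Avital (2024). Our main bound covers all intermediate noise levels and every finite number of features.

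**Tools.** Lemma 2(i) uses the tilting method of Shannon et al. (1967). The bound on $\Psi_n(0)$ in Lemma 1 is a special case of a channel-combining inequality of Korada and Urbanke (2010). We prove every estimate that we need.

## 3 ANALYSIS OF THE GAP

### 3.1 Problem Setup

The label $y$ is uniform on $\{\pm1\}$. Given $y$, the features are independent, with
$$\boldsymbol z_n\mid y\sim\zeta_n\,\mathcal N(y\boldsymbol\mu_n,\Sigma_n)+(1-\zeta_n)\,\mathcal N(-y\boldsymbol\mu_n,\Sigma_n),\qquad n=1,\dots,N.$$
Feature 1 is invariant, so $\zeta_1=1$. The others have correlation ratios $\zeta_n\in[1/2,1]$. The separabilities are $m_n=\boldsymbol\mu_n^T\Sigma_n^{-1}\boldsymbol\mu_n>0$. This is the model of Wang and Wang (2024) with their class-wise ratios $\alpha_n$ and $\beta_n$ both equal to $\zeta_n$.

Let $\varepsilon_*$ be the least error of any classifier, and put
$$\varepsilon_{\rm lin}=\min_{\boldsymbol w\ne0}\mathbb P(y\,\boldsymbol w^T\boldsymbol z\le0),\qquad F=\log\frac1{\varepsilon_*},\qquad \Lambda=\log\frac1{\varepsilon_{\rm lin}}.$$
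An intercept could reduce $\varepsilon_{\rm lin}$ by at most a factor of two, since it works against one of the classes.

After whitening, the informative coordinate of $y\boldsymbol z_n$ is
$$X_n=a_n\mu_n+g_n,\qquad \mu_n=\sqrt{m_n}.$$
Here $g_n$ is standard normal, and the sign $a_n$ equals $1$ with probability $\zeta_n$. Discarding the other coordinates preserves $\varepsilon_*$ and cannot decrease $\varepsilon_{\rm lin}$. It therefore suffices to prove the upper bounds on $\varepsilon_{\rm lin}$ for scalar features. All our examples are scalar.

Write
$$p_n=1-\zeta_n,\qquad \omega_n=\tfrac12\log(\zeta_n/p_n)\in[0,\infty],\qquad \rho_n=\tanh\omega_n,$$
so that $\frac12e^{-2\omega_n}\le p_n\le e^{-2\omega_n}$. Let $f_n$ be the density of $X_n$, and let $\bar f_n(x)=f_n(-x)$. The Bayes classifier takes the sign of $\sum_nL_n$, where
$$L_n(x)=\tfrac12\log\frac{f_n(x)}{\bar f_n(x)}=\operatorname{artanh}\big(\rho_n\tanh(\mu_nx)\big).$$

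We write $\Phi$ for the standard normal distribution function. For a set $R$ of features, $\omega(R)=\sum_{n\in R}\omega_n$, and likewise for other quantities. The letters $K$ and $c$ denote positive absolute constants that may change between occurrences.

### 3.2 Bounding the Gap

We first compare linear and nonlinear use of one feature. Define
$$B_n=-\tfrac12\log\big(1-\rho_n^2+\rho_n^2e^{-m_n}\big),\qquad C_n=-\log\min_b\mathbb E e^{-bX_n/\mu_n},$$
$$\Psi_n(\theta)=-\log\int\sqrt{f_n\bar f_n}\,e^{\theta L_n}.$$
Let $v_n$ be the largest variance of $L_n$ under the densities proportional to $\sqrt{f_n\bar f_n}\,e^{\theta L_n}$, for $|\theta|\le1$.

**Lemma 1. (One Feature.)** *For every feature and every $|\theta|\le1$,*
$$C_n\ge\tfrac34B_n,\qquad \Psi_n(\theta)\le(1-\theta^2)B_n,\qquad v_n\le KB_n(1+B_n).$$
*Moreover, $0\le\min\{\omega_n,m_n/2\}-B_n\le1$. If $\zeta_n=1$, then $B_n=m_n/2$ and $v_n=m_n$.*

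For a set $R$, let $f_R$ be the product density and let $L_R=\sum_{n\in R}L_n$. Define the overlap
$$O_R(h)=\int\sqrt{f_R\bar f_R}\,e^{-|L_R+h|}.$$
When $R$ contains all features, $O_R(0)=2\varepsilon_*$. For $h\ge0$ and $s>0$, put
$$\Gamma(h,s)=\max_{0\le\theta\le1}\{\theta h+(1-\theta^2)s\}=\begin{cases}s+h^2/(4s),&h\le2s,\\ h,&h>2s.\end{cases}$$

**Lemma 2. (Overlap.)** *For every nonempty set $R$ of features and every real $h$:*

*(i) $O_R(h)\ge\exp\big(-\Gamma(|h|,B(R))-\sqrt{v(R)}\big)$;*

*(ii) $O_R(0)\ge\frac12e^{-2B(R)}$;*

*(iii) $\mathbb E(L_R)_+\le2B(R)+\frac12$.*

Chernoff's inequality, Lemma 1 and Lemma 2(ii) already give $\varepsilon_{\rm lin}\le K\varepsilon_*^{3/8}$. Our main theorem gives the sharp rate.

**Theorem 3. (Two-Thirds Law.)** *There is an absolute constant $K$ such that every model of Section 3.1 satisfies*
$$\varepsilon_{\rm lin}\le K\,\frac{\varepsilon_*^{2/3}}{(\log(1/\varepsilon_*))^{1/3}}.$$
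*Consequently, $\varepsilon_*\ge c\,\varepsilon_{\rm lin}^{3/2}\sqrt{\log(1/\varepsilon_{\rm lin})}$.*

The proof treats the strongest, nearly noiseless features as voters in a weighted majority. The inequality holds with exponential slack unless exactly three voters can affect the outcome. That remaining case also supplies the extremal example.

**Theorem 4. (Matching Example.)** *For every $0<\varepsilon\le1/2$, there is a model with three spurious features such that*
$$\varepsilon_*\le\varepsilon\qquad\text{and}\qquad\varepsilon_{\rm lin}\ge c\,\frac{\varepsilon^{2/3}}{(\log(1/\varepsilon))^{1/3}}.$$

The rate in these theorems is increasing in $\varepsilon$, so they combine as follows.

**Corollary 4.1.** *For $0<\varepsilon\le1/2$, the supremum of $\varepsilon_{\rm lin}$ over all models of Section 3.1 with $\varepsilon_*\le\varepsilon$ is $\Theta\big(\varepsilon^{2/3}(\log(1/\varepsilon))^{-1/3}\big)$.*

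**Interaction of the two factors.** In the example, an attribute disagrees with the label exactly as often as noise causes it to be misread. A majority of the three observed signs fails only after two such accidents. In a linear score, one wrong attribute and a much smaller noise fluctuation are enough.

### 3.3 Number and Separability of Features

With one spurious feature, the linear optimum is much closer to the Bayes optimum, but a polynomial gap remains.

**Theorem 5. (One Spurious Feature.)** *Let $N=2$ and $\gamma=(63\sqrt{21}-243)/50=0.9140\ldots$. Then*
$$\varepsilon_{\rm lin}\le\varepsilon_*^{\gamma}\exp\big(K\sqrt{\log(1/\varepsilon_*)}\big).$$
*There is a sequence of such models with $\varepsilon_*\to0$ and $\varepsilon_{\rm lin}=\varepsilon_*^{\gamma+o(1)}$.*

A third exponent appears when many moderate features contribute to the accuracy.

**Theorem 6. (Bounded Separability.)** *If every spurious feature has $m_n\le M$, where $M\ge1$, then for every $N$,*
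$$\varepsilon_{\rm lin}\le\varepsilon_*^{3/4}\exp\big(K\sqrt{M\log(1/\varepsilon_*)}\big).$$
*For every $\gamma'>3/4$, there are an $M$ and a sequence of models with all $m_n=M$ such that $\varepsilon_*\to0$ and $\varepsilon_{\rm lin}\ge\varepsilon_*^{\gamma'}$.*

### 3.4 Correlation Shift and Class Asymmetry

Neither of our two standing restrictions can simply be removed.

**Proposition 7.** *(i) Let $N=2$, $m_1=\lambda$, $m_2=2\lambda$ and $\omega_2=3\lambda/4$. Evaluate the classifiers that are optimal for this distribution on test data with $\zeta_2=1/2$. As $\lambda\to\infty$, the test accuracy of the Bayes classifier tends to $1$, while that of every optimal linear classifier tends to $1/2$.*

*(ii) Let all $m_n=1$, and let each spurious feature have ratio $1$ in the positive class and $1/2$ in the negative class. Then $\varepsilon_*\to0$ as $N\to\infty$, while every linear classifier without intercept has error at least $\Phi(-1)/4$.*

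## 4 CONCLUSIONS

With class-independent correlation ratios, nonlinear classifiers can reduce the optimal linear training error to order $\varepsilon_{\rm lin}^{3/2}\sqrt{\log(1/\varepsilon_{\rm lin})}$, and no further. The linear theory thus determines the logarithm of the Bayes error to within an asymptotic factor of $3/2$, for any number of features. It gives no comparable guarantee after a correlation shift. Separabilities fitted to a nonlinear model's test accuracy through the linear formula should therefore be read as effective parameters.

Our results concern population errors, and we have not optimized the constants. We leave open the exact exponent for two spurious features, and the case of class-dependent ratios when an intercept is allowed.

# Supplementary Materials

## A Proof of Lemma 1

We drop the index $n$. The case $\omega=0$ is trivial. For $\omega=\infty$, Gaussian integration gives $B=C=m/2$, $\Psi(\theta)=(1-\theta^2)m/2$ and $v=m$. Assume now that $0<\omega<\infty$. The comparison of $B$ with $\min\{\omega,m/2\}$ follows from
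$$\max\{e^{-2\omega},e^{-m}\}\le e^{-2B}\le4e^{-2\omega}+e^{-m}.$$

The operator $D=\partial_\omega+(2/\rho)\partial_m$ differentiates along the curves on which $e^{-m}\sinh^2\omega$ is constant. Each such curve starts at $m=0$, where $B$, $C$ and $\Psi$ vanish. Since
$$B=\log\cosh\omega-\tfrac12\log(1+e^{-m}\sinh^2\omega),$$
we have $DB=\rho$. For the first two inequalities, it therefore suffices to show $DC\ge\frac34\rho$ and $D\Psi\le(1-\theta^2)\rho$.

**The bound on $C$.** We have
$$C=\max_b\{\log\cosh\omega-\log\cosh(\omega-b)-b^2/(2m)\}.$$
The objective is strictly concave, and its maximizer satisfies $b/m=\tanh(\omega-b)=:\tau$. Hence $\partial_\omega C=\rho-\tau$ and $\partial_mC=\tau^2/2$, so
$$DC=\tfrac34\rho+(\tau-\rho/2)^2/\rho\ge\tfrac34\rho.$$

**The bound on $\Psi$.** The function $\Psi$ is even, so let $0\le\theta\le1$. With $g$ standard normal,
$$e^{-\Psi}=\frac{e^{-m/2}\,\mathbb EG(\mu g)}{\cosh\omega},\qquad G(u)=\cosh(u+\omega)^{\frac{1+\theta}2}\cosh(u-\omega)^{\frac{1-\theta}2}.$$
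Let $\langle\cdot\rangle$ denote expectation under the density proportional to $e^{-x^2/2}G(\mu x)$, which is also proportional to $\sqrt{f\bar f}e^{\theta L}$. Put $t=\tanh(\mu x)$ and $t_\pm=\tanh(\mu x\pm\omega)$, and define
$$U=\frac{t_+-t_-}2=\frac{\rho(1-t^2)}{1-\rho^2t^2},\qquad V=\frac{t_++t_-}2=\frac{t(1-\rho^2)}{1-\rho^2t^2}.$$
Then $0\le U\le\rho$ and $V\tanh L=\rho-U$.

Direct differentiation gives $G''/G=1-(1-\theta^2)U^2$ and $\partial_\omega\log G=U+\theta V$. By the heat equation $\partial_m\mathbb EG(\mu g)=\frac12\mathbb EG''(\mu g)$,
$$\partial_m\Psi=\tfrac12(1-\theta^2)\langle U^2\rangle,\qquad \partial_\omega\Psi=\langle\rho-U\rangle-\theta\langle V\rangle.$$
The functions $V$ and $L$ are odd and have the same sign. Pairing $x$ with $-x$ and using concavity of $\tanh$ on $[0,\infty)$,
$$\langle V\rangle=\langle V\tanh(\theta L)\rangle\ge\theta\langle V\tanh L\rangle=\theta\langle\rho-U\rangle.$$
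Therefore $D\Psi\le(1-\theta^2)\langle\rho-U+U^2/\rho\rangle\le(1-\theta^2)\rho$.

**The bound on $v$.** Since $|G'/G|\le1$, integration by parts gives $\langle x^2\rangle\le1+\mu\langle x^2\rangle^{1/2}$. Thus $\langle x^2\rangle\le(1+\mu)^2$. Also $|L(x)|\le\min\{\omega,\rho\mu|x|\}$. We obtain
$$v\le\min\{\omega^2,\rho^2m(1+\mu)^2\},\qquad\text{while}\qquad B\ge\tfrac12\rho^2(1-e^{-m}).$$
If $m\le1$ or $\omega\le1$, these bounds give $v\le KB$. Otherwise $B\ge c$ and $v\le\min\{\omega,2m\}^2\le16(B+1)^2$. □

## B Proof of Lemma 2

(i) Put $Y=L_R+h$. Let $\theta$ minimize $Z(\theta)=\int\sqrt{f_R\bar f_R}\,e^{\theta Y}$ over $[-1,1]$, and let $\langle\cdot\rangle$ be the corresponding tilted expectation. Lemma 1 gives $Z(\theta)\ge e^{-\Gamma(|h|,B(R))}$. Whether $\theta$ is interior or an endpoint, the first-order condition gives $\theta\langle Y\rangle=-|\langle Y\rangle|$. By Jensen's inequality and independence under the tilt,
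$$O_R(h)=Z(\theta)\langle e^{-|Y|-\theta Y}\rangle\ge Z(\theta)e^{-\langle|Y|\rangle+|\langle Y\rangle|}\ge Z(\theta)e^{-\sqrt{v(R)}}.$$

(ii) By Lemma 1 and the Cauchy–Schwarz inequality,
$$e^{-2B(R)}\le\Big(\int\sqrt{f_R\bar f_R}\Big)^2\le\int\min(f_R,\bar f_R)\int\max(f_R,\bar f_R)\le2O_R(0).$$

(iii) We have $\mathbb EL_n=\lim_{\theta\uparrow1}\Psi_n(\theta)/(1-\theta)\le2B_n$. Also $\mathbb E(L_R)_-\le\frac12\mathbb Ee^{-2L_R}=\frac12$. Adding these bounds proves the claim. □

## C Proof of Theorem 3

We must show that $3\Lambda\ge2F+\log F-K$. The second assertion then follows from $F\ge\Lambda$.

Two modifications of a feature cannot increase the Bayes error. We may *denoise* it, replacing $X_n$ by $a_n$. We may also *align* it, replacing $\zeta_n$ by $1$. In either case, the original observation can be simulated from the modified one without knowing the label.

Denoise a set $A$ of features with finite $\omega_n$, and keep only one sign vector $a\in\{\pm1\}^A$ in the overlap. Since $2\cosh\omega_n\le2e^{\omega_n}$,
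$$2\varepsilon_*\ge2^{-|A|}e^{-\omega(A)}\,O_{A^c}(\omega\cdot a).\tag{1}$$
In this bound, any of the features in $A^c$ may be aligned.

We will use that $\Gamma$ is nondecreasing in both arguments, and that
$$\Gamma(h,s)\le\min\Big\{s+h,\ s+\frac{h^2}{4s},\ \max(h,2s)\Big\},\qquad\Gamma(h,s+s')\le\Gamma(h,s)+s'.$$

### Step 1. Constraints imposed by a small Bayes error

Let $S=\sum_nB_n$. Lemma 2(ii) gives $F\le2S+\log4$. We will fix a small absolute constant $\eta\in(0,1)$ and then a large absolute constant $S_0\ge\eta^{-2}$. If $S<S_0$, then $\log 2\le F\le 2S_0+\log4$ and the theorem is trivial. Assume $S\ge S_0$.

Call a feature *large* if $B_n>\eta S$. There are at most $1/\eta$ large features. Let $H$ be the set of large features with $2\omega_n\le m_n$. The invariant feature is not in $H$. Put
$$s=B(H^c)>0,\qquad\Omega=\omega(H)+s.$$
By Lemma 1, $S\le\Omega\le S+1/\eta$.

Apply (1) with $A=H$, aligning the large features outside $H$. This increases $B(H^c)$ by at most $1/\eta$. By Lemma 1, the resulting value of $v(H^c)$ is at most
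$$KS(1+\eta S)+2S+2/\eta\le K\eta S^2.$$
Lemma 2(i) therefore gives, for every $a\in\{\pm1\}^H$,
$$F\le\omega(H)+\Gamma(|\omega\cdot a|,s)+\xi,\qquad\xi:=K_0\sqrt\eta\,S.$$
Here $K_0\ge10$ is a sufficiently large constant independent of $\eta$. In particular, $\xi\ge10/\eta$.

Next take $k\in H$, and align it instead of denoising it. For $a\in\{\pm1\}^{H\setminus\{k\}}$ and $h=|\omega\cdot a|$, the same argument gives
$$F\le\Omega-\omega_k+\frac{m_k}2+\frac{h^2}{2m_k}+\xi.$$
Indeed, this is trivial if $m_k>2F$. Otherwise the extra variance $m_k\le2F$ is absorbed by $K\eta S^2$.

With $\delta=F-\Omega-\xi$, these two constraints become
$$\delta+s\le\Gamma(|\omega\cdot a|,s)\qquad\text{for }a\in\{\pm1\}^H,\tag{2}$$
$$m_k\ge2(\omega_k+\delta)-\frac{(\omega\cdot a)^2}{m_k}\qquad\text{for }k\in H,\ a\in\{\pm1\}^{H\setminus\{k\}}.\tag{3}$$

### Step 2. The Chernoff classifier

For any set $R$, the weights defining the $C_n$ give a linear score $Y_R$ with $\mathbb Ee^{-Y_R}=e^{-C(R)}$. In particular, $\Lambda\ge\sum_nC_n$.

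For $J\subseteq H$, put $R=J^c$ and $r=\Omega-\omega(J)$. Lemma 1 gives
$$B(R)\le r,\qquad C(R)\ge\tfrac34r-1/\eta.\tag{4}$$
For $k\in J$, the choice $b=\omega_k$ gives $C_k\ge\omega_k-\omega_k^2/(2m_k)-\log2$. Therefore
$$3\Lambda-2F\ge\sum_{k\in J}\sigma_k+\frac r4-2\delta-3\xi,\qquad\sigma_k:=\omega_k-\frac{3\omega_k^2}{2m_k}.\tag{5}$$

Fix $\eta$ so that $3\xi\le S/144$. For large $S_0$, the theorem then follows whenever
$$3\Lambda-2F\ge\Omega/72-3\xi,\tag{6}$$
because the right side is at least $S/144\ge\log F$.

If $\delta\le\Omega/9$, then (5) with $J=\emptyset$ proves (6). From now on assume $\delta>\Omega/9$. Then $\delta$ is large and $F\le27\delta$.

### Step 3. Counting the pivotal features

By (2), $|\omega\cdot a|\ge\delta$ for all $a\in\{\pm1\}^H$. Thus $a\mapsto\operatorname{sign}(\omega\cdot a)$ is an odd monotone Boolean function. Let $J$ be the set of coordinates on which it depends. Define $R$ and $r$ as in Step 2, and put $r_H=\omega(H\setminus J)$, so that $r=r_H+s$.

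An odd Boolean function cannot depend on exactly zero or two coordinates. If it is monotone and depends on exactly three, it is their majority.

For $k\in J$, some signing of $H\setminus\{k\}$ has $h=|\omega\cdot a|<\omega_k$, and hence $h\le\omega_k-\delta$. Since $m_k\ge2\omega_k$, we have $h^2/m_k\le h/2$. Now (3) yields
$$\omega_k\ge\delta,\qquad m_k\ge\frac{3\omega_k+5\delta}2,\qquad\sigma_k\ge\frac{5\delta\omega_k}{3\omega_k+5\delta}\ge\frac58\delta.\tag{7}$$

**Case $|J|\ge4$.** By (7), $\sum_J\sigma_k-2\delta\ge\delta/2$. Thus (5) proves (6).

**Case $J=\{k\}$.** Here $\omega_k>r_H$. Applying (2) with $\omega\cdot a=\omega_k-r_H$ gives
$$\delta+r\le r_H+\Gamma(\omega_k-r_H,s)\le\Gamma(\omega_k,r),$$
where the last step uses $1-\theta\le1-\theta^2$ in the definition of $\Gamma$.

If $r\ge\frac54\omega_k$, this gives $\delta\le\omega_k/5<\Omega/9$, a contradiction. Hence
$$\Omega+\delta\le\omega_k+\Gamma(\omega_k,\tfrac54\omega_k)<\tfrac83\omega_k.$$
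Conditioning on $a_k$ shows that the score $\mu_kX_k+Y_R$ has error at most $e^{-2\omega_k}+e^{-m_k/2-C(R)}$. We have $2\omega_k\ge\frac34(\Omega+\delta)$. By (4) and (7), we also have $m_k/2+C(R)\ge\frac34(\Omega+\delta)-1/\eta$. It follows that $3\Lambda-2F\ge\Omega/4-3\xi$, which proves (6).

**Case $|J|=3$.** If $r\ge\delta$, then $\sum_J\sigma_k+r/4-2\delta\ge\delta/8$, and (6) follows.

Suppose $r<\delta$, and let
$$d_0=\min_{\{i,j,k\}=J}(\omega_i+\omega_j-\omega_k).$$
The Boolean function is the majority on $J$, so $d_0>r_H$. By (2), $\delta+s\le\max\{d_0-r_H,2s\}$. Since $s<\delta$, this forces
$$d_0\ge\delta+r.$$
Every $k\in J$ satisfies $\omega_k\ge d_0$. If $r\ge\delta/4$, then (7) gives $\sigma_k\ge\frac57\delta$. In that case $\sum_J\sigma_k-2\delta\ge\delta/7$, and (6) follows again.

### Step 4. Three pivotal features and a small remainder

It remains to treat $|J|=3$ with $r<\delta/4$. Here we need estimates that lose only constant factors. Put $W=\omega(J)$.

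**First bound on the Bayes error.** Since $d_0\ge\max\{5r,\delta\}$, Lemma 2(iii) and Markov's inequality give $\mathbb P(L_R\le d_0)\ge1/2$.

Denoise $J$, and take $i,j,k$ attaining $d_0$. The event $a_i=a_j=-1$, $a_k=1$ has probability at least $\frac18e^{-W-d_0}$. On this event, $L_R\le d_0$ makes the total log-likelihood ratio nonpositive. Thus
$$\varepsilon_*\ge e^{-W-d_0}/32.\tag{8}$$
Set $d=F-W-\log32$. By (8) and the identity $F-W=r+\delta+\xi$, we have $\delta+r\le d\le d_0$.

**Second bound on the Bayes error.** Take any labeling $\{i,j,k\}=J$, and put $h=|\omega_i-\omega_j|$. Denoise $i$ and $j$, and align $k$. Since $m_k\ge1$, restricting to $0\le\mu_kg+h\le1$ gives
$$O_{\{k\}}(h)=e^{-m_k/2}\,\mathbb Ee^{-|\mu_kg+h|}\ge\frac c{\sqrt{m_k}}\exp\Big(-\frac{m_k}2-\frac{h^2}{2m_k}\Big).$$
The triangle inequality gives $O_{R\cup\{k\}}(h)\ge O_{\{k\}}(h)O_R(0)$. By (1), (4) and Lemma 2(ii),
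$$F\le W-\omega_k+\frac{m_k}2+\frac{h^2}{2m_k}+2r+\frac12\log F+K_1\tag{9}$$
for an absolute constant $K_1\ge1$. We could replace $\log m_k$ by $\log F$ because (9) is trivial when $m_k>2F$.

Define
$$d'=d-2r-\tfrac12\log F-K_1,\qquad u=\tfrac23(d+d'),\qquad q_k=\omega_k-d.$$
We have $h\le\omega_k-d_0\le q_k$ and $h\le m_k/2$. So (9) implies
$$m_k\ge2(\omega_k+d')-q_k/2=3u+\tfrac32q_k.\tag{10}$$

**The classifier.** Put $t=u-d$. For large $S_0$,
$$3t=2d'-d\ge\delta/4-\log(27\delta)-2K_1\ge0.$$
Use the score $\sum_{k\in J}b_kX_k/\mu_k+Y_R$, with
$$b_k=\omega_k+t=u+q_k.$$
The Gaussian noise from $J$ has variance $V=\sum_Jb_k^2/m_k$. Since $(u+2q)(3u+\frac32q)\ge3(u+q)^2$ for $u,q\ge0$, inequality (10) gives
$$V\le\bar V:=\sum_{k\in J}\frac{u+2q_k}3=u+\tfrac23(W-3d).$$
Note that $\bar V\ge u\ge d\ge F/27$.

For every real $x$, completing the square gives
$$\mathbb P(\sqrt V g\ge x)=e^{V/2}\int_x^\infty e^{-z}\,\frac{e^{-(z-V)^2/(2V)}}{\sqrt{2\pi V}}\,dz\le e^{-x}e^{V/2}\min\{1,V^{-1/2}\}.$$
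The last expression increases with $V$, so it is at most $e^{-x}e^{\bar V/2}\bar V^{-1/2}$.

The probability that at least two signs in $J$ are negative is at most $3e^{-W-d_0}$, which is at most $96\varepsilon_*$ by (8). Each of the other four sign vectors $a$ has probability at most $e^{\omega\cdot a-W}$ and satisfies $b\cdot a\ge\omega\cdot a+t$. Apply the Gaussian bound with $x=b\cdot a+Y_R$ and average over $Y_R$. This yields
$$\varepsilon_{\rm lin}\le96e^{-F}+4\bar V^{-1/2}\exp\big(\bar V/2-W-t-C(R)\big).$$
Finally,
$$3(W+t-\bar V/2)=2W+d+d'\ge2F-2r-\tfrac12\log F-K,$$
and (4) gives $3C(R)\ge2r-3/\eta$. Therefore
$$\varepsilon_{\rm lin}\le96e^{-F}+KF^{-1/2}F^{1/6}e^{-2F/3}\le Ke^{-2F/3}F^{-1/3}.\qquad\square$$

## D Proof of Theorem 4

We first show that if there are $k$ identically distributed scalar spurious features, with sum $T=\sum_{n\ge2}X_n$, then
$$\varepsilon_{\rm lin}\ge\frac{\Phi(-\mu_1)}k\,\mathbb P(T\le0).\tag{11}$$
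Fix a weight vector $w$. The $k$ cyclic shifts of its spurious weights give identically distributed scores whose sum is $(\sum_{n\ge2}w_n)T$. This sum is nonpositive with probability at least $\mathbb P(T\le0)$, since $\mathbb P(T\le0)\le1/2$. Whenever it is nonpositive, so is one of the $k$ scores. Hence the spurious part of the original score is nonpositive with probability at least $\mathbb P(T\le0)/k$. Independently, $w_1X_1\le0$ with probability at least $\Phi(-\mu_1)$. This proves (11).

Now take $m_1=1$ and $k=3$. Give each spurious feature the parameters $p$ and $\mu$ defined by
$$p=\Phi(-\mu)=\sqrt{\varepsilon/12}.$$
The sign of each spurious feature is wrong with probability at most $2p$. The majority of these three signs therefore has error at most $12p^2=\varepsilon$.

Restricting to exactly one negative $a_n$ in (11) gives
$$\varepsilon_{\rm lin}\ge\Phi(-1)\,p(1-p)^2\,\Phi(-\mu/\sqrt3).$$
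Here $\mu\ge0.8$, so the standard Gaussian tail estimates give $\Phi(-\mu/\sqrt3)\ge cp^{1/3}\mu^{-2/3}$ and $\mu^2\le2\log(1/p)$. Hence
$$\varepsilon_{\rm lin}\ge cp^{4/3}(\log(1/p))^{-1/3}\ge c\,\varepsilon^{2/3}(\log(1/\varepsilon))^{-1/3}.\qquad\square$$

## E Proof of Theorem 5

Write $\omega=\omega_2$, and define
$$F_0=\min\Big\{\frac{m_1+m_2}2,\ \omega+\Gamma\Big(\omega,\frac{m_1}2\Big)\Big\},$$
$$\Lambda_0=\max_{\|w\|\le1}\min\Big\{\tfrac12(w_1\mu_1+w_2\mu_2)_+^2,\ 2\omega+\tfrac12(w_1\mu_1-w_2\mu_2)_+^2\Big\}.$$
Both are homogeneous of degree one in $(m_1,m_2,\omega)$.

**Reduction to $\Lambda_0/F_0$.** Aligning or denoising the spurious feature and applying Lemma 2(i) gives $F\le F_0+\sqrt{2F_0}+\log4$.

Conversely, the overlap of two mixtures is at most the sum of the overlaps of their weighted components. The two pairs with opposite centers contribute at most $e^{-(m_1+m_2)/2}$ in total. Each other pair contributes at most $e^{-\omega-\Gamma(\omega,m_1/2)}$, by the inequality $\min(x,x')\le x^{(1-\theta)/2}(x')^{(1+\theta)/2}$. Thus $F\ge F_0-\log2$.

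A unit vector $w$ has error
$$\zeta_2\Phi(-w_1\mu_1-w_2\mu_2)+p_2\Phi(-w_1\mu_1+w_2\mu_2).$$
Recall that $ce^{-x_+^2/2}/(1+x_+)\le\Phi(-x)\le e^{-x_+^2/2}$. It follows that $\Lambda\ge\Lambda_0-\log2$. It also follows that multiplying $(m_1,m_2,\omega)$ by $\lambda\to\infty$ makes $\Lambda/F$ tend to $\Lambda_0/F_0$. Both assertions of the theorem therefore follow once we show that $\min\Lambda_0/F_0=\gamma$.

**Reduction to one parameter.** Normalize $F_0=1/2$, so that $m_1+m_2\ge1$. If $\mu_1\ge1$, the choice $w=(1,0)$ gives $\Lambda_0\ge1/2$. If $4\omega\ge1$, the unit vector proportional to $(\mu_1,\mu_2)$ does the same.

Otherwise, the second term in $F_0$ forces $\omega<m_1$, and that term equals $\frac12(\mu_1+\omega/\mu_1)^2$. Hence $\omega\ge\mu_1(1-\mu_1)$ and $\mu_1>1/2$. The quantity $\Lambda_0$ is nondecreasing in $\omega$. It is also nondecreasing in $\mu_2$, as one sees by rescaling $w_2$. We may therefore decrease these parameters until
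$$\mu_1=\cos\alpha,\qquad\mu_2=\sin\alpha,\qquad\omega=\cos\alpha(1-\cos\alpha),\qquad0<\alpha<60^\circ.$$
All these models have $F_0=1/2$.

**The optimization.** If $\alpha\ge50^\circ$, then $2\Lambda_0\ge4\omega>0.918>\gamma$.

For $\alpha\le50^\circ$, put $t=\tan(\alpha/2)$ and $\beta=\frac12\arcsin(2t)<35^\circ$. The function $\alpha\mapsto\alpha-\beta$ is concave, vanishes at $0$ and is positive at $50^\circ$. Hence $\beta\le\alpha$.

At $w=(\cos\beta,\sin\beta)$, the two terms in $\Lambda_0$ agree, because $\alpha+\beta<90^\circ$ and
$$\cos^2(\alpha-\beta)-\cos^2(\alpha+\beta)=\sin2\alpha\sin2\beta=4\omega.$$
Among directions where the first term is positive, decreasing the angle of $w$ decreases the first term, and increasing it cannot increase the second. Thus $2\Lambda_0=\cos^2(\alpha-\beta)$.

The maximum of $\alpha-\beta$ occurs when $2\cos2\beta=1+t^2$, that is, when $t^4+18t^2-3=0$. So $t^2=2\sqrt{21}-9$, corresponding to $\alpha\approx44.2^\circ$. At this point,
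$$\cos^2(\alpha-\beta)=\frac12+\frac{(1-6t^2+t^4)(1+t^2)+16t^2(1-t^2)}{4(1+t^2)^2}=\frac{63\sqrt{21}-243}{50}.\qquad\square$$

## F Proof of Theorem 6

Let $S=\sum_nB_n$. Every spurious feature has $B_n\le M/2$, and $v_1=2B_1$. Lemma 1 therefore gives $\sum_nv_n\le KMS$. By Lemma 2(i) and Chernoff's inequality,
$$F\le S+K\sqrt{MS}+\log2,\qquad\Lambda\ge\tfrac34S.$$
Considering $S\ge F$ and $S<F$ separately gives $\Lambda\ge\frac34F-K\sqrt{MF}$.

For sharpness, let $M>2\log3$. Take all $m_n=M$ and $k$ spurious features with $p_n=e^{-M}$, where $4$ divides $k$. Expanding the mixtures and using subadditivity of the square root gives
$$\int\sqrt{f_n\bar f_n}\le e^{-M/2}+2\sqrt{p_n}=3e^{-M/2}.$$
Hence $F\ge k(M/2-\log3)$.

Requiring the negative signs to be exactly a specified set of $k/4$ features gives
$$\mathbb P(T\le0)\ge2^{-k}e^{-kM/4}\,\Phi(-\sqrt{kM}/2).$$
By (11), $\Lambda\le k(3M/8+\log2)+o(k)$ for fixed $M$. Thus
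$$\limsup_{k\to\infty}\frac\Lambda F\le\frac{3M/8+\log2}{M/2-\log3},$$
which is less than $\gamma'$ for large $M$. □

## G Proof of Proposition 7

(i) Since $|L_2|\le3\lambda/4$, the Bayes classifier is correct whenever $\mu_1X_1>3\lambda/4$. Its error is therefore at most $\Phi(-\sqrt\lambda/4)$ for either value of $a_2$.

The linear classifier $(1,\sqrt2)/\sqrt3$ has training error at most $\Phi(-\sqrt{3\lambda})+p_2\le2e^{-3\lambda/2}$. Every optimal unit vector $w$ consequently satisfies
$$\Phi\big(-\sqrt\lambda(w_1+\sqrt2w_2)\big)\le4e^{-3\lambda/2}.$$
This forces $w\to(1,\sqrt2)/\sqrt3$. Its accuracy tends to $1$ when $a_2=1$. When $a_2=-1$, its accuracy is $\Phi(\sqrt\lambda(w_1-\sqrt2w_2))\to0$. The test accuracy is the average of these two values.

(ii) The average of the spurious features converges in probability to $1$ in the positive class and to $0$ in the negative class. Thresholding it at $1/2$ shows that $\varepsilon_*\to0$.

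In the negative class, the spurious part of the signed score $y\,w^Tz$ is symmetric, so it is nonpositive with probability at least $1/2$. Independently, the invariant part is nonpositive with probability at least $\Phi(-1)$. This class has probability $1/2$, so the error is at least $\Phi(-1)/4$. □
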